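# A Runtime Analysis of Bias-invariant Neuroevolution Below the Grid Resolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bias-invariant neuroevolution algorithm (BINA) evolves the angle, bias and bend of a neuron on a grid of resolution $r$. Bias and bend can compensate for each other, so the grid represents some targets with error far below $1/r$. We ask how long BINA takes to find such solutions. We consider one neuron with harmonic mutation on an arc of the unit circle.

Error $1/r$ is reached in expected time $O(\log^2 r)$. Error $2\delta/r$ takes time $\Theta(\delta^{-2}\log^2 r)$, provided that $\delta$ lies between a large multiple of $r^{-1/3}$ and $(\log r)^{-5}$ and the angle grid permits this accuracy. If the centre of the arc is a grid point, finding an exact optimum takes time between $\Omega(r^{4/3})$ and $O(r^2\log^2 r)$. The upper bound is tight when the ends of the bias range are randomly perturbed by an arbitrarily small constant amount. All lower bounds hold with probability arbitrarily close to 1.

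**Keywords:** Neuroevolution, Runtime analysis, Fixed-target analysis, Diophantine approximation

## 1 INTRODUCTION

Neuroevolution (NE) trains artificial neural networks (ANNs) with evolutionary algorithms. Its runtime analysis began with Fischer, Larsen and Witt [5]. They discretised the parameters of a neuron with resolution $r$ and proved polylogarithmic bounds for the harmonic mutation of Dietzfelbinger et al. [3]; see also [4]. They count a solution as optimal once it is within one grid step of a fractional optimum.

Fischer, Warwicker and Witt [6] added a third parameter, the bend, and called the resulting algorithm BINA. Any bias now admits a perfect classifier of an arc, given the right real-valued bend. They give an $O(\log^2 r)$ bound for bias zero, and they conjecture the same bound for reaching a global optimum with variable bias [6, Theorem 3.4 and Section 3.2].

On the grid, however, the biases are not interchangeable. Each of the $r+1$ biases leaves a different rounding error in the bend, and selection notices these differences. In this work, we ask **how fast BINA improves once its error is below the resolution of its grid**. Up to error $1/r$, the conjectured bound holds (Lemma 3.3). Beyond that point, the redundant parameter turns the task into a search for integer points close to a curve.

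As a first contribution, we determine the time to reach error $2\delta/r$. It is $\Theta(\delta^{-2}\log^2 r)$ in probability for $Kr^{-1/3}\le\delta\le(\log r)^{-5}$, where $K$ is a large constant, provided that the centre of the target is within $\delta$ grid steps of a representable angle (Theorem 4.2). In this range, the error decays with the inverse square root of time.

As a second contribution, we analyse the time to reach a best search point when the centre of the target is on the grid. This includes Half for $4\mid r$ and Quarter for $8\mid r$. With the bias range $[-1,1]$ of [6], the time is $\Omega(r^{4/3})$ in probability and $O(r^2\log^2 r)$ in expectation (Theorem 5.2). Hence the conjecture fails if optimality is understood exactly. For a slightly perturbed random bias range, we obtain the tight bound $\Theta(r^2\log^2 r)$ (Theorem 5.3). This is slower than enumerating all pairs of bias and bend.

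We know of no earlier runtime bound for NE below the resolution. That discretised ridges create false local optima was observed by Whitley et al. [11], and Thomaser et al. [10] study discretisation experimentally. Counting integer points near a curve is classical, and it also underlies the analysis of hard-to-round values in computer arithmetic [1]. We borrow from the theory of fractal measures the idea that a power-law decay estimate implies Diophantine properties of typical points [8].

Section 2 introduces the model. Section 3 studies the descent to error $1/r$, and Sections 4 and 5 prove the main results. We close with open problems.

## 2 PRELIMINARIES

We write $\|z\|$ for the distance from $z$ to the nearest integer and $H=\sum_{s=1}^r 1/s=\Theta(\log r)$. Throughout, $r$ is sufficiently large.

### 2.1 ANN Topology

We consider one V-neuron in the plane, with angle $\varphi$, bias $b\in[-1,1]$ and bend $\theta\in[0,\pi]$. It classifies as positive the wedge with apex $b(\cos\varphi,\sin\varphi)$, axis direction $\varphi$ and half-angle $\theta$. By the law of sines, the wedge meets the unit circle in an arc with centre $\varphi$ and half-width
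$$\alpha=\theta-\arcsin(b\sin\theta).$$
In particular, $\alpha/2\le\theta\le(\alpha+\pi)/2$.

### 2.2 Algorithm

A search point is a triple $x=(a,j,i)$ with $a\in\mathbb Z_r$ and $j,i\in\{0,\dots,r\}$. It encodes
$$\varphi=2\pi a/r,\qquad b=b_-+(b_+-b_-)j/r,\qquad \theta=\pi i/r.$$
The *standard* bias range of [6] is $[b_-,b_+]=[-1,1]$. We allow any range with $-1\le b_-\le-1/2$ and $1/2\le b_+\le1$.

BINA draws the three coordinates of $x_0$ uniformly from $\{0,\dots,r\}$. In each step, it mutates each coordinate independently with probability $1/3$. A mutation adds $\pm s$, with a uniform sign and $\Pr[s]=1/(sH)$ for $1\le s\le r$. The result is taken modulo $r$ for the angle and modulo $r+1$ otherwise. The offspring is accepted unless its fitness is lower.

Thus a coordinate keeps its value with probability at least $2/3$. It receives a given value at cyclic distance $s\ge1$ with probability between $1/(6sH)$ and $1/(3sH)$. We let $|x-x'|$ be the sum of the cyclic distance of the angles and the ordinary distances of the other two coordinates.

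### 2.3 Benchmark Functions

The problem $\mathrm{Fraction}_c$ labels the arc $[0,2\gamma]$ as positive, where $\gamma=c\pi$. Half and Quarter are the cases $c=1/2$ and $c=1/4$. We assume $c_0\le c\le1/2$ for a constant $c_0>0$. Implied constants depend only on $c_0$ and on any parameters shown as subscripts.

The fitness $f$ is the correctly classified fraction of the circle. We use the *loss* $\ell=r(1-f)/2$. Let $T(L)$ be the first time with $\ell(x_t)\le L$, and let $T_{\rm opt}$ be the first time at which $x_t$ has maximal fitness among all search points. The offset of the target's centre from the angle grid is
$$\Delta=\|cr/2\|.$$

### 2.4 Discussion on the Fitness Landscape

Let $d$ be the cyclic distance of $a$ from $cr/2$, and let $e=r(\alpha-\gamma)/(2\pi)$. Distinguishing nested, crossing, disjoint and jointly covering arcs gives
$$\ell=\min\Big\{\max\{d,|e|\},\ \frac{r(\alpha+\gamma)}{2\pi},\ r-\frac{r(\alpha+\gamma)}{2\pi}\Big\}.$$
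So $\ell$ is non-decreasing in $d$, and $\ell\ge\Delta$. The last two terms are at least $cr/2$.

Fix a sufficiently small constant $\rho\le c_0/4$. Then $\ell=\max\{d,|e|\}$ whenever either side is at most $\rho r$. If $|e|\le\rho r$, then $\alpha\in[\gamma/2,3\gamma/2]$, and hence $i\in I:=[cr/4,7r/8]$.

The equation $e=0$ defines the *ridge* $j=F(i)$, where
$$F(i)=r\big(X-Y\cot(\pi i/r)\big),\qquad X=\frac{\cos\gamma-b_-}{b_+-b_-},\qquad Y=\frac{\sin\gamma}{b_+-b_-}.$$
Its ends $i_-=F^{-1}(0)$ and $i_+=F^{-1}(r)$ lie in $I$. We need three facts.

* **(G1)** For a constant $C_0\ge1$, we have $|e|\le C_0|F(i)-j|$. If $|e|\le\rho r$, also $|F(i)-j|\le C_0|e|$.
* **(G2)** On $I$, we have $F'=\Theta(1)$ and $|F''(i)|=\Theta(|i-r/2|/r^2)$.
* **(G3)** The function $e$ is monotone in $i$ and in $j$, and it is 1-Lipschitz in $i$. Where $|e|\le\rho r$, both partial derivatives have absolute value $\Theta(1)$. Hence $\min\{\ell,\rho r\}$ is $O(1)$-Lipschitz.

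For (G1), use $b\sin\theta=\sin(\theta-\alpha)$ to obtain
$$F(i)-j=\frac{2r}{b_+-b_-}\cdot\frac{\cos(\theta-\frac{\alpha+\gamma}2)\,\sin\frac{\alpha-\gamma}2}{\sin\theta}.$$
The argument of the cosine lies in $[-\gamma/2,(\pi-\gamma)/2]$. Fact (G2) follows by differentiation. For (G3), we have
$$\partial_\theta\alpha=\frac{\sin\alpha}{\sin\theta\cos(\theta-\alpha)}\in[0,2],\qquad \partial_b\alpha=-\frac{\sin\theta}{\cos(\theta-\alpha)}.$$

## 3 ANALYSIS OF THE DESCENT TO THE RIDGE

The later progress of BINA depends on where it meets the ridge. This section shows that the meeting point avoids any prescribed sparse set. We begin with a single step.

**Lemma 3.1.** *Let $1\le L\le\rho r$. If $\ell(x_t)\le L$, then $\mathrm E|x_{t+1}-x_t|=O(L/H)$. If $\ell(x_t)=L$ and $1\le w\le L/2$, then $\Pr[\ell(x_{t+1})\le w]=O(w/(LH))$.*

*Proof.* For two points of loss at most $\rho r$, the distance $|x-x'|$ is within a constant factor of the sum of the three cyclic distances. For the bend, this holds because both values lie in $I$. For the bias, (G1) and (G2) give $|j-j'|\le O(|i-i'|)+2C_0\rho r$. If $|j-j'|$ is not the cyclic distance, it exceeds $r/2$, and so it is $O(|i-i'|)$ for small $\rho$.

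Condition on two coordinates of the offspring. By (G1) and (G2), only $O(L)$ values of the third give loss at most $L$. Each contributes at most $1/(3H)$ to the expected cyclic displacement of that coordinate. This proves the first claim.

For the second claim, (G3) forces some coordinate to move by cyclic distance $\Omega(L)$. Given the other two, it must hit one of $O(w)$ values, each of probability $O(1/(LH))$. □

Next, suppose that each step has a non-negative cost and that some steps are *special*. A *race* ends with the first step that is special or raises the total cost above 1. It is *won* if this step is special.

**Lemma 3.2.** *Suppose that each step of a race, given the past, is special with probability at least $p/H$ and has expected cost at most $P/H$. Then the race has expected length at most $H/p$, and it is won with probability at least $p/(p+P)$.*

*Proof.* Let $n$ be the expected length. The probability of winning is at least $np/H$. By Markov's inequality, the probability of losing is at most $nP/H$. □

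**Lemma 3.3.** *Let $1\le L\le\rho r$ and $\min\{\ell(x_0),\rho r\}\le L$. Then $\mathrm E\,T(L/2)=O(H)$. If $\ell(x_0)\le L$, the expected distance travelled until $T(L/2)$ is $O(L)$. In particular, $\mathrm E\,T(1/2)=O(H^2)$ from every start.*

*Proof.* First wait until $d\le\max\{L/4,1/2\}$. There are $\Omega(L)$ such angles within distance $O(L)$. A mutation of the angle alone to one of them is accepted, so the expected wait is $O(H)$.

Then run a race whose cost is the displacement of the angle divided by $L/4$. The expected cost per step is $O(1/H)$, by Lemma 3.1 or, if $L=\rho r$, directly from the mutation probabilities. Call a step special if the offspring keeps angle and bias and has $|e|\le L/2$. By (G3), there are $\Omega(L)$ suitable bends within distance $O(L)$, so this has probability $\Omega(1/H)$.

During the race we have $d\le L/2$; note that for $L<4$ the angle cannot move at all. A win therefore gives loss at most $L/2$. By Lemma 3.2, an expected constant number of attempts suffices. The bound on the distance follows from Lemma 3.1. □

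The loss is also unlikely to skip many scales at once.

**Lemma 3.4.** *Let $1\le w\le L\le\rho r$. If $L\le\ell(x_0)\le\rho r$, then $\Pr[\ell(x_{T(L)})\le w]=O(w/L)$. From the random start, this probability is $O((w/L)^{\beta_0})$ for a constant $\beta_0>0$.*

*Proof.* We may assume $w\le L/2$. The loss spends $O(H)$ expected steps in $(2^kL,2^{k+1}L]$. Each of these steps reaches loss at most $w$ with probability $O(w/(2^kLH))$. Summing over $k\ge0$ proves the first claim.

For the second claim, it remains to show that $\Pr[\ell(x_{T(\rho r)})\le w]=O((w/r)^{\beta_0})$. Put $z_t=\max\{d_t,w\}^{-1/2}$, so that $\mathrm E z_0=O(r^{-1/2})$. If $d_t\le w$, then $z_t$ cannot increase. Otherwise, whichever offspring are accepted, its expected increase is at most a constant times
$$\sum_{s\le d_t/2}\frac{s\,d_t^{-3/2}}{sH}+\sum_{0\le v\le d_t}\frac{(v+1)^{-1/2}}{d_tH}=O(z_t/H).$$
By the maximal inequality for supermartingales, $d_t\le w$ occurs within $uH$ steps with probability at most $\exp(O(u))\cdot O((w/r)^{1/2})$.

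On the other hand, Lemma 3.3, Markov's inequality and restarts give $\Pr[T(\rho r)>uH]\le2\exp(-\Omega(u))$. Take $u$ to be a small multiple of $\ln(r/w)$. □

From now on, let $\tau=T(1/2)$, and let $\xi$ be the bend coordinate of $x_\tau$. A set is *$D$-separated* if its points have pairwise distances at least $D$.

**Lemma 3.5.** *There is a constant $\beta>0$ with the following property. For $1\le w\le D\le r$ and every fixed $D$-separated set $Z\subset\mathbb R$, the random start gives*
$$\Pr[\operatorname{dist}(\xi,Z)\le w]=O((w/D)^\beta).$$

*Proof.* We may assume $D\le\rho r$. Let $B$ be the event in question and $\ell^+=\max\{\ell,1\}$. For suitable small constants $\kappa$ and $\beta$, we show
$$\Pr[B\mid x_0=x]\le\Big(\frac{w}{\kappa\,\ell^+(x)}\Big)^\beta\qquad\text{whenever }\ell(x)\le D.\tag{1}$$
For $\beta\le\beta_0/2$, the lemma follows by applying (1) at time $T(D)$ and using Lemma 3.4.

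We use induction over the finitely many values of $L=\ell(x)$. The claim is trivial unless $\kappa L>w\ge1$.

*Steering away from $Z$.* Let $i^*=F^{-1}(j)$. Since $\rho$ is small, one of the two points $i^*\pm L/4$ lies in $[i_-,i_+]$. Since $Z$ is $L$-separated, this point or $i^*$ itself has distance at least $L/8$ from $Z$. Call it $y$. By (G3), $|e(j,y)|\le L/4$.

Run three races in succession, each with cost $|x_{t+1}-x_t|/(\kappa L)$. In a special step, the offspring keeps two coordinates and places the third within $\kappa L$ of a goal. The goals are, in order, $y$ for the bend, $F(y)$ for the bias and $cr/2$ for the angle. Special steps have probability $\Omega(\kappa/H)$. By Lemmas 3.1 and 3.2, all three races are won with probability at least some $p=p(\kappa)>0$.

Suppose that they are won.

1. Before the first special step, the loss exceeds $L/2$. That offspring has $|e|\le L/4+O(\kappa L)\le L/2$, so it is accepted. From then until the end of the third race, $|i-y|\le3\kappa L$.
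2. The second special offspring has $|e|=O(\kappa L)$. It can only be rejected if its parent has loss $O(\kappa L)$. In either case, $|e|=O(\kappa L)$ afterwards.
3. In the same way, the third race leaves $d\le\kappa L$, while $|e|$ remains $O(\kappa L)$.

The final loss is thus at most $L_0:=C_1\kappa L$ for a constant $C_1\ge1$, and $L_0\le L/2$ for small $\kappa$. Let $S$ be the event that $|i-y|\le3\kappa L$ at time $T(L_0)$. We have shown that $s:=\Pr[S]\ge p$.

*Staying away from $Z$.* Let $L_k=\max\{2^{-k}L_0,1/2\}$. Let $V_k$ be the event that $S$ holds and that the distance travelled between $T(L_k)$ and $T(L_{k+1})$ exceeds $2^{-k/2}L/60$. Lemma 3.3 gives $\Pr[V_k]\le Cs\kappa2^{-k/2}$ for a constant $C$. Fix $\kappa\le1/64$ so small that these bounds sum to at most $s/2$.

If $S$ holds and no $V_k$ does, then $|\xi-y|+w\le4\kappa L+0.06L<L/8$, so $B$ fails.

By Lemma 3.4, $(L_k/\ell^+(x_{T(L_k)}))^{1/2}$ has bounded expectation. For an event $A$ determined at time $T(L_k)$, the induction hypothesis and Hölder's inequality therefore give
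$$\Pr[A\cap B]\le\Big(\frac{C'w}{\kappa L_k}\Big)^\beta\Pr[A]^{1-2\beta}$$
for a constant $C'$. Apply this to the complement of $S$ and to each $V_k$, using $L_k\ge2^{-k}\kappa L$. Then $\Pr[B]$ is at most $(w/(\kappa L))^\beta$ times
$$(C'/\kappa)^\beta\Big((1-s)^{1-2\beta}+\sum_{k\ge0}2^{(k+1)\beta}\big(Cs\kappa2^{-k/2}\big)^{1-2\beta}\Big).$$
As $\beta\to0$, this factor converges uniformly in $s\in[p,1]$ to a limit of at most $1-p/2$. A small constant $\beta$ therefore completes the induction. □

## 4 ANALYSIS BELOW THE RESOLUTION

Assume $\Delta<1/2$. After time $\tau$, the angle is frozen at the grid point nearest to $cr/2$, and $\ell=\max\{\Delta,|e|\}$.

For $\eta\le1$, let $A_\eta$ be the set of bends $i$ for which some bias $j\in\{0,\dots,r\}$ gives $|e|\le\eta$. By (G1), for integers $i$,
$$i\in A_\eta\ \Rightarrow\ \|F(i)\|\le C_0\eta,\qquad i\in[i_-,i_+]\text{ and }\|F(i)\|\le\eta/C_0\ \Rightarrow\ i\in A_\eta.\tag{2}$$

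For a constant $\zeta>0$, call $\xi$ *safe* if its distance from each of $i_-$, $i_+$ and $r/2$ exceeds $2\zeta r$. By Lemma 3.5, this fails with probability $O(\zeta^\beta)$. Put $J=[\xi-\zeta r,\xi+\zeta r]$.

**Lemma 4.1.** *There are constants $s_0,\eta^*>0$ such that the following holds when $\xi$ is safe, $t\ge\tau$ and $i_t\in J$.*

1. *If $\Delta\le\eta<\ell(x_t)$ and $i'\in A_\eta$, the next step reaches bend $i'$ and loss at most $\eta$ with probability $\Omega((|i'-i_t|+1)^{-2}H^{-2})$.*
2. *Call a step* short *if $\ell(x_t)>\eta^*$ and the bend changes by a nonzero amount less than $s_0$. Short steps have total probability $O(1/H)$. Apart from them, a given bend at distance $s\ge1$ is reached with probability $O_\zeta(s^{-2}H^{-2})$.*

*Proof.* Suppose that the bend changes by $s$. By (G1), only $O(1)$ biases lead to acceptance, and each differs from $j_t$ by $|F(i')-F(i_t)|$, up to an error of $2C_0\ell(x_t)$. With (G2), this proves the first claim.

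If $s\ge1$ and the step is not short, the bias changes by $\Theta(s)$. Since $j_t$ has distance $\Omega(\zeta r)$ from $0$ and $r$, the cyclic change is $\Omega_\zeta(s)$. Multiplying the mutation probabilities of bend and bias proves the second claim. □

The points of $A_\delta$ are typically $1/\delta$ apart, and moving between them requires two coordinated mutations. This explains the following bound.

**Theorem 4.2.** *For every $\varepsilon>0$ there is a constant $K$ with the following property. For every admissible bias range and every $\delta$ with*
$$\max\{\Delta,Kr^{-1/3}\}\le\delta\le(\log r)^{-5},$$
*BINA on $\mathrm{Fraction}_c$ satisfies*
$$\Pr\big[K^{-1}\delta^{-2}\log^2r\le T(\delta)\le K\delta^{-2}\log^2r\big]\ge1-\varepsilon.$$

*Proof.* We choose constants $\zeta,\kappa,R,K$ in this order. Fix $\zeta$ so that $\xi$ is safe with probability at least $1-\varepsilon/8$.

*Step 1: the slope is badly approximable.* Let $\sigma=F'(\xi)$ and $C_3=4C_0$. Call a safe $\xi$ *good* if
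$$\|q\sigma\|\ge\kappa\delta(q\delta)^{-19/20}\qquad\text{for all integers }1\le q\le C_3/\delta.\tag{3}$$
Suppose that (3) fails for some $q\in[Q,2Q)$. Then $\sigma$ is within $\kappa(Q\delta)^{1/20}Q^{-2}$ of a fraction with denominator $q$. Near a safe point, $|F''|=\Omega_\zeta(1/r)$. So for small $\kappa$, the point $\xi$ is within $O_\zeta(\kappa(Q\delta)^{1/20}r/Q^2)$ of a point of $I$ at which $F'$ equals this fraction.

On either side of $r/2$, the points at which $F'$ is a fraction with denominator in $[Q,2Q)$ are $\Omega(r/Q^2)$-separated, by (G2). Lemma 3.5 bounds the probability of such a failure by
$$O_\zeta\big((\kappa(Q\delta)^{1/20})^\beta+(Q^2/r)^\beta\big).$$
Summing over powers of two $Q\le C_3/\delta$ gives $O_\zeta(\kappa^\beta)+o(1)$. Fix $\kappa$ so that $\xi$ is good with probability at least $1-\varepsilon/4$.

We now condition on a good $\xi$. Implied constants may depend on $\zeta$ and $\kappa$, but not on $R\ge1$, provided that $K$ is large enough. Put $U=[\xi-R/\delta,\xi+R/\delta]\subset J$. Note that $1/r\le\delta^3/K^3$.

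*Step 2: spacing of the sets $A_{n\delta}$ for $1\le n\le1/\delta$.* Take two points of $A_{n\delta}$ at distance $q=u/\delta$, both within $(R+y)/\delta$ of $\xi$, where $y>0$. By (2) and (G2),
$$\|q\sigma\|=O\big(n\delta+q(R+y)/(\delta r)\big)=O\big(\delta(n+u+uy)\big).$$
For $u\le1$, comparison with (3) gives $u^{-19/20}=O(n+uy)$. So in all cases
$$u=\Omega\big(\min\{n^{-20/19},y^{-20/39}\}\big).\tag{4}$$

Conversely, we claim that every integer $i\in U$ is within
$$N=\lceil2C_3n^{-19/20}/(\kappa\delta)\rceil$$
of $A_{n\delta}$. Dirichlet's approximation theorem gives coprime $p,q$ with $1\le q\le N$ and $|q\sigma-p|\le1/N$. By (3), $q>C_3/(n\delta)$.

Choose $0\le s<q$ with $\|F(i)+sp/q\|\le1/q$. Then $\|F(i)+s\sigma\|\le2/q\le n\delta/(2C_0)$. Moreover,
$$F(i+s)-F(i)-s\sigma=O\big(N(N+R/\delta)/r\big)=O(R\delta/K^3),$$
which is at most $\delta/(2C_0)$ in absolute value for large $K$. By (2), $i+s\in A_{n\delta}$.

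*Step 3: time and displacement.* Follow the process from $\tau$ until it reaches loss at most $\delta$ or its bend leaves $U$. For $n=1,2,4,\dots$, *level $n$* consists of the losses in $(n\delta,2n\delta]$. By Lemma 4.1 and Step 2, the expected time on level $n$ is
$$O(N^2H^2)=O(n^{-19/10}\delta^{-2}H^2).\tag{5}$$

Charge $(s\delta)^{1/3}$ for a step that changes the bend by $s$. On level $n$, both the current and the next bend lie in $A_{2n\delta}$. By (4), a destination at distance between $y/\delta$ and $2y/\delta$ exists only if $y=\Omega(n^{-20/19})$. There are $O(yn^{20/19}+y^{59/39})$ such destinations. Summing over powers of two $y$, the expected charge of a step, excluding short steps, is at most a constant times
$$\frac{\delta^2}{H^2}\sum_{y=\Omega(n^{-20/19})}y^{-5/3}\big(yn^{20/19}+y^{59/39}\big)=O\big(n^{100/57}\delta^2H^{-2}\big)=O\big(n^{9/5}\delta^2H^{-2}\big).\tag{6}$$
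By (5), level $n$ contributes $O(n^{-1/10})$ to the expected total charge.

Short steps occur only on the $O(1)$ levels with $n=\Omega(1/\delta)$. They contribute
$$O\big(\delta^{-1/10}H^2\cdot\delta^{1/3}/H\big)=O(\delta^{7/30}H)=o(1),$$
since $\delta\le(\log r)^{-5}$. The expected total charge is therefore $O(1)$.

*Step 4: the upper bound.* The cube root is subadditive, so leaving $U$ costs at least $R^{1/3}$. Fix $R$ so that this has probability at most $\varepsilon/8$. Summing (5), adding $\mathrm E\tau=O(H^2)$ and applying Markov's inequality gives the upper bound, with a further failure probability of at most $\varepsilon/8$.

*Step 5: the lower bound.* By (4), there is a constant $g\in(0,1]$ such that, for good $\xi$, the points of $A_\delta$ within $2/\delta$ of $\xi$ are $(g/\delta)$-separated.

Let $Z$ consist of those points of $A_\delta$ that have no other point of $A_\delta$ at distance less than $g/\delta$. This set is deterministic and $(g/\delta)$-separated. For good $\xi$, it contains every point of $A_\delta$ within $1/\delta$ of $\xi$. Apply Lemma 3.5 to $Z$ without conditioning on $\xi$. For a small constant $\nu>0$, the event that $\xi$ is good and within $\nu/\delta$ of $A_\delta$ has probability at most $\varepsilon/8$.

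Outside this event, reaching $A_\delta$ or leaving $U$ costs at least $\nu^{1/3}$. By (5) and (6), the expected charge in the first $h\delta^{-2}H^2$ steps after $\tau$ is
$$O\Big(\sum_{n=1,2,4,\dots}\min\{n^{-1/10},hn^{9/5}\}\Big)+o(1).$$
The sum tends to zero as $h\to0$. For a small constant $h$, Markov's inequality bounds the probability of finishing this early by $\varepsilon/8$. Enlarging $K$ completes the proof. □

If $\Delta$ itself lies in the range of Theorem 4.2, we may take $\delta=\Delta$. Since $\ell\ge\Delta$, this gives $T_{\rm opt}=\Theta(\Delta^{-2}\log^2r)$ with probability at least $1-\varepsilon$. In this range, the better the angle grid fits the target, the longer BINA needs to finish.

## 5 ANALYSIS OF THE EXACT OPTIMISATION TIME

Now let $\Delta=0$. After time $\tau$, a single mutation of bias and bend reaches an optimum with probability $\Omega(r^{-2}H^{-2})$. For every bias range, therefore,
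$$\mathrm E\,T_{\rm opt}=O(r^2\log^2r).\tag{7}$$

For the lower bounds, we show that BINA is trapped by nearby improvements before it can travel along the ridge to an optimum.

Let $m\ge3$ be such that $\eta_0=m/r\le1/2$ is a power of two, and let $\omega>0$. Put
$$\eta_k=2^k\eta_0,\qquad W_k=\omega r2^{-k/4}/\ln m.$$
Call an instance *$(m,\omega)$-regular* if, for all $k\ge0$ with $\eta_k\le1/2$:

* **(R1)** $|A_{\eta_k}|\le4C_0\eta_kr$;
* **(R2)** every subinterval of $[i_-,i_+]$ of length $W_k$ contains at least $\eta_kW_k/(4C_0)$ points of $A_{\eta_k}$.

**Lemma 5.1.** *For every $\varepsilon>0$ there is an $\omega>0$ with the following property. On every $(m,\omega)$-regular instance with $\Delta=0$ and at most five optima,*
$$\Pr\Big[T_{\rm opt}\ge\frac{\omega r^2H^2}{m\ln m}\Big]\ge1-\varepsilon.$$

*Proof.* By Lemma 3.5, we can fix $\zeta$ so that, with probability at least $1-\varepsilon/2$, the point $\xi$ is safe and $J$ contains the bend of no optimum. Condition on such a $\xi$, and let $\omega\le\zeta$.

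Put $M_k=M2^{k/8}$. Let $G$ be the set of real $z\in[0,r]$ such that
$$|A_{\eta_k}\cap[z-s,z+s]|\le M_k\eta_ks\qquad\text{for all }k\text{ and all }s>0.$$
The weak-type Hardy–Littlewood inequality bounds the measure of the points that violate this for a given $k$ by $4|A_{\eta_k}|/(M_k\eta_k)$. By (R1), we can choose $M=O(1/\zeta)$ so that $[0,r]\setminus G$ has measure at most $\zeta r/2$.

Charge each step the measure of the part of $G$ between the old and the new bend. Leaving $J$ costs at least $\zeta r/2$. *Level $k\ge1$* now consists of the losses in $(\eta_{k-1},\eta_k]$, and level 0 of the losses at most $\eta_0$.

Consider a step on level $k$ from a bend $i\in J$. Since $i\in A_{\eta_k}$, every $z\in G$ has distance $u=|z-i|\ge1/(M_k\eta_k)$ from $i$. By Lemma 4.1, a step that is not short crosses $z$ with probability at most $O_\zeta(H^{-2})$ times
$$\sum_{i'\in A_{\eta_k}}\frac1{(u+|i'-z|)^2}\le\int_0^\infty\frac{2M_k\eta_ks}{(u+s)^3}\,ds=\frac{M_k\eta_k}{u}.$$
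Integrating over $z$, the expected charge of the step is
$$O_\zeta\big(M_k\eta_k\ln(rM_k\eta_k)/H^2\big)=O_\zeta\big((k+1)2^{k/8}\eta_k\ln m/H^2\big).$$
This bound also covers the $O(1/H)$ from short steps. They require $\eta_k>\eta^*$, and then $(k+1)\ln m=\Omega(H)$.

By (R2) and Lemma 4.1, a step inside $J$ leaves level $k\ge1$ with probability $\Omega(\eta_k/(W_kH^2))$. The expected time on that level is thus $O(W_kH^2/\eta_k)$.

Follow the process for $W_0H^2/\eta_0=\omega r^2H^2/(m\ln m)$ steps after $\tau$, or until it leaves $J$. The same time bound then holds for level 0, and the expected total charge is
$$O_\zeta\Big(\sum_k(k+1)2^{k/8}W_k\ln m\Big)=O_\zeta(\omega r).$$
For small $\omega$, the process leaves $J$ during this period with probability at most $\varepsilon/2$. □

It remains to verify regularity. For a set $V$ of consecutive integers in $I$ and $\eta\le1/2$, write
$$N(V,\eta)=|\{i\in V:\|F(i)\|\le\eta\}|.$$

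### 5.1 Standard Bias Range

**Theorem 5.2.** *Let the bias range be $[-1,1]$, and let $cr/2$ be an integer. For every $\varepsilon>0$ there is a constant $K$ such that BINA on $\mathrm{Fraction}_c$ satisfies $T_{\rm opt}\ge r^{4/3}/K$ with probability at least $1-\varepsilon$. Its expected optimisation time is $\Omega(r^{4/3})$ and $O(r^2\log^2r)$.*

*Proof.* We first count the optima. The choice $\varphi=\gamma$, $b=-1$, $\theta=\gamma/2$ lies on the grid and has loss zero. So every optimum has $\varphi=\gamma$ and
$$b=\sin(\theta-\gamma)/\sin\theta.$$
Here $b$ is rational, while $\theta$ and $\gamma$ are rational multiples of $\pi$. Such equations are classical [2], and this one has a short solution.

If $b\ne0$, then $b$ is a root of unity times $(1-z_1)/(1-z_2)$, for roots of unity $z_1,z_2\ne1$. Extend the $p$-adic valuation $v_p$ to a cyclotomic field containing these numbers. Then $v_p(1-z)=1/(p^{k-1}(p-1))$ if $z$ has order $p^k$, and $v_p(1-z)=0$ for all other orders greater than 1. Hence $|v_p(b)|\le1/(p-1)$ for every prime $p$. Since $v_p(b)$ is an integer and $|b|\le1$, we get $b\in\{0,\pm1/2,\pm1\}$. Each bias determines the bend, so there are at most five optima.

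For regularity, we use two standard estimates.

* The Erdős–Turán inequality [9, Chapter 2, Theorem 2.5] gives, for every integer $Q\ge1$,
$$|N(V,\eta)-2\eta|V||=O\Big(\frac{|V|}{Q}+\sum_{h\le Q}\frac{|S_h|}{h}\Big),\qquad S_h=\sum_{i\in V}\exp\big(2\pi\sqrt{-1}\,hF(i)\big).$$
* If $|F''|=\Theta(\mu)$ on the interval spanned by $V$, van der Corput's second derivative test [7, Theorem 2.2] gives
$$|S_h|=O\big(|V|(h\mu)^{1/2}+(h\mu)^{-1/2}\big).$$

With $Q=\lceil\mu^{-1/3}\rceil$, the counting error is $O(|V|\mu^{1/3}+\mu^{-1/2})$.

Split an arbitrary $V$ into pieces on which $|i-r/2|\in[u,2u)$, for powers of two $u\ge r^{2/3}$, and a central piece of size $O(r^{2/3})$. By (G2), we may take $\mu=u/r^2$ on each outer piece. Summing the errors gives
$$N(V,\eta)=2\eta|V|+O(r^{2/3}).$$

Take $\omega$ from Lemma 5.1, and choose $m$ within a factor two of $K'r^{2/3}\ln r$ for a large constant $K'$. Then $\eta_kW_k\ge\omega m/\ln m$ is a large multiple of $r^{2/3}$, so (2) yields (R1) and (R2). Lemma 5.1 now gives the lower bound
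$$\omega r^2H^2/(m\ln m)=\Omega_\varepsilon(r^{4/3}).$$
The upper bound is (7). □

### 5.2 Perturbed Bias Range

The exponent $4/3$ comes from the error term in the count of integer points. A random bias range removes this obstacle.

**Theorem 5.3.** *Fix $0<\lambda\le1/2$. Draw $b_-\in[-1,-1+\lambda]$ and $b_+\in[1-\lambda,1]$ independently and uniformly, and let $cr/2$ be an integer. For every $\varepsilon>0$ there is a constant $K=K(\varepsilon,\lambda,c_0)$ such that, with probability at least $1-\varepsilon$ over the range and the run on $\mathrm{Fraction}_c$,*
$$K^{-1}r^2\log^2r\le T_{\rm opt}\le Kr^2\log^2r\qquad\text{and}\qquad K^{-1}r^{-2}\le1-\max f\le Kr^{-2}.$$
*In particular, the expected optimisation time, averaged over the range, is $\Theta_\lambda(r^2\log^2r)$.*

*Proof.* Implied constants may depend on $\lambda$.

*The optimum is almost surely unique.* Two distinct optima would have $d=0$ and $e(j,i)=\pm e(j',i')\in[-1/2,1/2]$. If $j\ne j'$, their biases have a joint density, and by (G3) each value of one bias leaves at most two values of the other. If $j=j'$, strict monotonicity in $i$ excludes the plus sign. The minus sign then holds for at most one value of the common bias. Both cases have probability zero.

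*The values of $F$ are nearly pairwise independent modulo 1.* The pair $(X,Y)$ has a density proportional to $Y^{-3}$ on a convex quadrilateral on which $Y=\Theta(1)$. The sections of this density and its $Y$-marginal have total variation $O(1)$.

Let $p$ be compactly supported with total variation $O(1)$, and let $g\ge0$ have period 1. Comparing a Riemann sum with its integral gives
$$\int p(y)\,g(\Lambda y+y_0)\,dy=\Big(\int p+O(1/|\Lambda|)\Big)\int_0^1g.\tag{8}$$
Applying (8) in $X$, with $\Lambda=r$, yields
$$\Pr[\|F(i)\|\le\eta]=2\eta(1+O(1/r)).\tag{9}$$

For $i\ne i'$, we have $F(i')=F(i)+\Lambda Y$ with a deterministic $\Lambda$ satisfying $|\Lambda|\ge\pi|i-i'|$. Apply (8) in $X$ to the indicator that both values are within $\eta$ of an integer. The mean of this indicator over a period is a 1-periodic function of $\Lambda Y$, whose own mean is $4\eta^2$. Applying (8) in $Y$ then gives
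$$\Pr\big[\|F(i)\|\le\eta\text{ and }\|F(i')\|\le\eta\big]\le4\eta^2\big(1+O(1/|i-i'|)\big).$$
Together with (9), this shows
$$\mathrm E\big[(N(V,\eta)-2\eta|V|)^2\big]=O\big(\eta|V|+\eta^2|V|\ln r\big).$$
By Chebyshev's inequality,
$$\Pr\big[|N(V,\eta)-2\eta|V||>\eta|V|\big]=O\Big(\frac1{\eta|V|}+\frac{\ln r}{|V|}\Big).\tag{10}$$

*Regularity.* Take $\omega$ from Lemma 5.1, applied with $\varepsilon/4$. For (R1), use (10) with all integers of $I$ and $\eta=\min\{C_0\eta_k,1/2\}$.

For (R2), cut $I$ into blocks of $\lfloor W_k/3\rfloor$ consecutive integers, discarding the remainder. Every subinterval of length $W_k$ contains a block. Use (10) on each block with $\eta=\eta_k/C_0$.

By (2) and a union bound, regularity fails with probability
$$O\bigg(\frac{\ln^2m}{\omega^2}\sum_{k:\,2^k\le r}\Big(\frac{2^{-k/2}}m+\frac{2^{k/2}\ln r}r\Big)\bigg)=O\Big(\frac{\ln^2m}{\omega^2}\Big(\frac1m+\frac{\ln r}{\sqrt r}\Big)\Big).$$
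This is at most $\varepsilon/4$ when $m$ is within a factor two of a sufficiently large constant.

Lemma 5.1 now gives the lower bound on $T_{\rm opt}$, and (7) with Markov's inequality gives the upper bound. By (R2), the minimal loss is at most $m/r$. By (2) and (9), it is at most $\eta$ with probability $O(\eta r)$. Since $1-f=2\ell/r$, the bounds on $1-\max f$ follow. □

### 5.3 Further Discussion

Consider Quarter with the standard bias range. If $r\equiv4\pmod8$, then $\Delta=1/2$, and Lemma 3.3 gives an expected optimisation time of $O(\log^2r)$. If $r\equiv0\pmod8$, the time is $\Omega(r^{4/3})$. In the latter case, the bias-free algorithm already represents the target exactly and has the bound $O(\log^2r)$ of [6, Theorem 3.4]. Freeing the bias then gives no better solution, and it raises the exact optimisation time from polylogarithmic to polynomial.

These lower bounds do not apply under the tolerance convention of [5]. They show that, once a parameter is redundant, the choice between tolerant and exact optimality changes the order of the runtime.

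## 6 CONCLUSIONS

We have analysed BINA after it reaches the accuracy of its grid. Its further progress is governed by how closely integer points approach a cotangent curve. This yields a tight fixed-target bound for $Kr^{-1/3}\le\delta\le(\log r)^{-5}$ and $\delta\ge\Delta$. For targets centred on the grid, it yields a polynomial lower bound on the exact optimisation time, and a tight bound when the bias range is perturbed.

Two gaps remain. For the unperturbed range $[-1,1]$, we conjecture that the exact optimisation time is $r^{2-o(1)}$, but we prove only the exponent $4/3$. We also leave open whether the law $\delta^{-2}\log^2r$ extends down to $\delta$ of order $1/r$. Finally, it would be interesting to know whether operators that learn the slope of the ridge can avoid the slowdown.
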